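\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}
\title{Guessing Cost of Data Repair Near Capacity: A Kraft Inequality and Codes That Meet It up to Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node that rebuilds a lost symbol without knowing which helpers are available has to guess, and it pays for every helper it contacts. Earlier work bounds this guessing cost for a given code. In this study, we optimize it over all codes and all adaptive strategies, for a single repair under independent helper outages. We prove a Kraft-type inequality for the repair costs of any code, and construct linear codes that meet it up to absolute constants near capacity. With outage probability $q$, unit costs and a small gap $\delta$ to capacity, every code that rarely fails needs on the order of $q(1-q)/\delta^2$ contacts. One code attains this scale with an exponential tail of optimal order. For classes of nodes with different costs and repair frequencies, the optimal $\rho$-th moment near capacity is determined within a factor $e^{O(1+\rho)}$ by a cost-weighted Rényi entropy of order $1/(1+2\rho)$. For identical nodes we obtain exact constants in two settings: under a deadline, and, asymptotically, when the code must survive a loss probability larger than $q$. Finally, when a base station supplies symbols at a large price $B$, the optimal mean cost at capacity is shown to be of order $B^{2/3}$.
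\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a guessing problem, candidates are tried one after another until one of them works. Massey \cite{massey} related the number of trials to entropy, and Arikan \cite{arikan} showed that its $\rho$-th moment is governed by Rényi's entropy of order $1/(1+\rho)$. Arslan and Haytaoglu \cite{AH} attached a cost to each trial and applied the resulting \emph{guessing cost} to distributed storage. In their application, a newcomer must rebuild one symbol of a low-density parity-check (LDPC) code without knowing which nodes are reachable. It tries the check relations in turn and falls back on an expensive base station.

That analysis takes the code as given. A designer can also choose the code, and can let the newcomer adapt to what it has seen. This leads to the question studied here: \emph{at a given storage rate, how small can the guessing cost of a repair be made?}

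\subsection{Background and Past Work}

Locally repairable codes limit the number of helpers when all helpers are available \cite{gopalan}, or when a bounded number are missing \cite{prakash,TBF,pmds}. Regenerating codes limit the download from a known set of helpers \cite{dimakis}. Repair assisted by a base station is analyzed for particular code families in \cite{pedersen}.

Two lines of work concern codes whose rate is within $\delta$ of capacity. First, their parity checks must have average weight of order at least $\log(1/\delta)$ \cite{SU}, and Mazumdar, Chandar and Wornell \cite{MCW} showed that $\log(1/\delta)$ is the right order of locality when all helpers are available. Second, and closest to our lower bound, Sahai and Grover \cite{SG} considered a decoder that sees a \emph{fixed} neighborhood of each bit on a binary symmetric or Gaussian channel. By a change of measure, they showed that a sufficiently small error probability $\epsilon$ requires neighborhoods of size of order $\log(1/\epsilon)/\delta^2$. This bounds a worst-case neighborhood size. It does not determine the moments of the cost of an adaptive strategy, which turn out to stay bounded as $\epsilon\to0$.

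Our lower bounds combine such a change of measure with the area theorem \cite{AKtB}. The area theorem was coupled with sharp thresholds in \cite{RM}, and the principle that shallow decision trees cannot have sharp thresholds appears in \cite{OS}. Our construction uses generalized concatenation \cite{BZ}, expander codes \cite{SS}, and the exploration of small clusters of bad events in the spirit of \cite{beck}. A multilevel scheme with small average access cost was used for source coding in \cite{VT}.

\subsection{Motivating Example and Contribution}

Suppose that each helper is down with probability $q$, put $V=q(1-q)$, and let the rate be $1-q-\delta$ with $\delta$ small. One may store the data in separate Reed--Solomon groups of length $L$. A repair then contacts on the order of $L$ nodes and fails with probability $\exp\{-\Theta(\delta^2L/V)\}$. To reach failure probability $\epsilon$, every repair must pay on the order of $V\ln(1/\epsilon)/\delta^2$. We show that the logarithm can be removed from the typical cost, while the factor $V/\delta^2$ cannot be removed by any code or strategy.

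Our main results are a Kraft-type inequality that holds for every code (Theorem \ref{thm:kraft}) and a construction that matches it up to absolute constants for small gaps (Theorem \ref{thm:code}). Together they give the optimal order of the cost tail and of all moments. When the nodes are repaired with unequal frequencies, the answer is expressed by Rényi's entropy of order $1/(1+2\rho)$ (Theorem \ref{thm:renyi}).

For identical nodes we go further. The optimal mean cost lies asymptotically between $(\pi/2)V/\delta^2$ and $10V/\delta^2$. Two variants, with a deadline and with a durability margin, are solved with exact constants. We also determine the effect of a base station near capacity, and show that guesses answered only by ``yes'' or ``no'' are exponentially more expensive than contacts.

\subsection{Organization}

Section II states the problem. Section III gives the lower and upper bounds, their relation to Rényi's entropy, and the sharper constants. Section IV treats the base station and the guessing of check relations. Section V concludes the paper. The longer proofs are in the appendices.

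\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $(z)^+=\max\{z,0\}$. A binomial random variable is denoted by $\Bin(t,x)$, and $D(x\|y)$ is the binary relative entropy in nats. Rényi's entropy is $H_\alpha(X)=\frac1{1-\alpha}\ln\sum_xP_X(x)^\alpha$.

\section{Problem Statement and Repair Strategy}

Let $\mathcal C\subseteq\mathcal A^n$ be any code, linear or not, over a finite alphabet with $|\mathcal A|\ge2$. Put $k=\log_{|\mathcal A|}|\mathcal C|$ and $R=k/n$. A uniformly chosen codeword $W$ is stored, with $W_j$ on node $j$. Node $j$ is down with probability $q_j\in(0,1)$, independently of $W$ and of the other nodes. Define
\[
p_j=1-q_j,\qquad V_j=p_jq_j,\qquad \Delta=\sum_{j=1}^np_j-k .
\]
Thus $\Delta/n$ is the gap to capacity. Contacting node $j$ costs $c_j>0$ and returns either $W_j$ or the answer ``down''.

\begin{definition}
A \emph{repair strategy} for node $i$ contacts the other nodes one at a time, each at most once. Each choice may depend on all earlier answers and on private randomness. The \emph{guessing cost} $K_i$ is the amount paid until the collected symbols determine $W_i$. We set $K_i=\infty$ if $W_i$ is still undetermined after all nodes have been contacted, and we write $\epsilon_i=P(K_i=\infty)$ and $\bar\epsilon=\frac1n\sum_i\epsilon_i$.
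\end{definition}

The newcomer may also stop at any time and buy $W_i$ from a back-up at price $B$. Let $C_i$ be its total payment. Then $C_i\ge\min\{K_i,B\}$. Conversely, suppose it calls the back-up when no node is left or when the next contact would take its payment above $B$. Then
\begin{equation}\label{eq:stop}
C_i\le2\min\{K_i,B\},\qquad\text{and}\qquad C_i=K_i\ \text{ if }K_i\le B .
\end{equation}

To model unequal nodes, let there be $M$ classes of $m$ nodes each, where class $x$ has parameters $q_x$ and $c_x$. The class $X$ of the node to be repaired has a distribution $P_X>0$, and the node is uniform within its class. We write $K$ and $C$ for the costs of this random node.

\begin{definition}
For $\rho>0$ and a gap $\delta$, let $\Gamma_\rho(\delta,B)$ be the infimum of $\E[C^\rho]$ over all $m$, all alphabets, all codes of rate at least $\frac1M\sum_xp_x-\delta$, and all strategies. It is nondecreasing in $B$, and we set $\Gamma_\rho(\delta)=\lim_{B\to\infty}\Gamma_\rho(\delta,B)$.
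\end{definition}

We speak of \emph{identical nodes} when $M=1$ and all costs equal one, and then we drop the subscripts of $q$, $p$ and $V$.

\begin{remark}\label{rem:scope}
The model describes one repair against a fixed outage pattern, and unsuccessful contacts are charged. Our lower bounds cover the single-pass protocol of \cite[Sec.~IV-A]{AH}, where each attempted check costs its number of helpers. They do not cover cooperative protocols in which other lost nodes are repaired in the meantime and then serve as helpers.
\end{remark}

\section{Bounds on Moments of the Guessing Cost of Repair}

\subsection{Lower and Upper Bounds}

Kraft's inequality says that a short codeword uses up a large share of a fixed resource. In repair, the resource is $\Delta$, and a node repaired at cost $t$ uses up a share of order $t^{-1/2}$.

\begin{theorem}\label{thm:kraft}
Consider any code and any repair strategies. Let $I\subseteq[n]$, and suppose that each $i\in I$ satisfies $P(K_i>t_i)\le e^{-u_i}$ for some $t_i>0$ and $u_i\ge1$. Then
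\begin{equation}\label{eq:kraft}
\sum_{i\in I}\min\left\{p_i,\sqrt{\frac{c_iV_iu_i}{t_i}}\right\}\le7\left(\Delta+\sum_{i=1}^nq_i\epsilon_i\right).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:tail}
For identical nodes, let $0<\delta\le p/28$, $R\ge p-\delta$ and $\bar\epsilon\le\delta$. Then at least half of the nodes satisfy
\[
P\left(K_i>\frac{uV}{784\,\delta^2}\right)>e^{-u}\qquad\text{for all }u\ge1 .
\]
\end{corollary}

\begin{proof}
Both statements are proved in Appendix A.
\end{proof}

For any one value of $u$, Reed--Solomon groups of length of order $uV/\delta^2$ match this bound. The next theorem matches it with a single code for all $u$ at once, until the cost is of the order of the block length.

\begin{theorem}\label{thm:code}
There is an absolute constant $A$ with the following property. For identical nodes, let $0<\delta\le V^2$ and $n\ge AV/\delta^2$. Over every finite field with at least $AV/\delta^2$ elements, there are a linear code of length $n$ and rate at least $p-\delta$, and repair strategies, such that every node $i$ satisfies
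\[
P\left(K_i>\frac{AuV}{\delta^2}\right)\le e^{-u}\qquad\text{for all }1\le u\le\frac{\delta^2n}{AV}.
\]
\end{theorem}

\begin{proof}
See Appendix B, where $A=10^8$. We have not optimized this constant.
\end{proof}

\subsection{Relation to Rényi's Entropy}

As in Campbell's source coding theorem \cite{campbell}, optimizing a moment under a Kraft inequality produces a Rényi entropy. Define
\[
a_x=\big(P_X(x)\,c_x^\rho V_x^\rho\big)^{\frac1{1+2\rho}},\qquad
\delta_x=\frac{M\delta\,a_x}{\sum_{x'}a_{x'}},\qquad
\Phi_\rho=\frac{\left(\sum_xa_x\right)^{1+2\rho}}{(M\delta)^{2\rho}} .
\]
Here $\delta_x$ is the gap that our codes assign to class $x$.

\begin{theorem}\label{thm:renyi}
Let $\rho>0$, and let $\delta>0$ be small enough that $\delta_x\le V_x^2/4$ for every $x$. Then
\[
\frac1{2e}\left(\frac{1+\rho}{256e}\right)^{\rho}\Phi_\rho\ \le\ \Gamma_\rho(\delta)\ \le\ 2\big(2A(1+\rho)\big)^\rho\,\Phi_\rho .
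\]
If all costs equal one and all $q_x=q$, then
\[
\Phi_\rho=\left(\frac V{\delta^2}\right)^{\rho}\exp\left\{2\rho\left(H_{\frac1{1+2\rho}}(X)-\ln M\right)\right\}.
\]
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
For $\rho\ge1$, the theorem determines $\Gamma_\rho(\delta)^{1/\rho}$ within an absolute constant factor, independent of $\rho$, $M$, $P_X$, the costs and the outage probabilities. The order is $1/(1+2\rho)$, rather than the $1/(1+\rho)$ of guesswork, because of the square root in \eqref{eq:kraft}.
\end{remark}

\subsection{Improved Bounds: Sharper Constants}

For identical nodes the constants can be sharpened, and in two settings found exactly. The codes in this subsection use fields whose size grows with $n$. We begin with the mean.

\begin{theorem}\label{thm:mean}
For identical nodes and fixed $q$,
\[
\frac\pi2\le\liminf_{\delta\downarrow0}\frac{\delta^2\,\Gamma_1(\delta)}V\le\limsup_{\delta\downarrow0}\frac{\delta^2\,\Gamma_1(\delta)}V\le10 .
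\]
\end{theorem}

Next, suppose that a prescribed fraction of repairs must finish within $t$ contacts.

\begin{theorem}\label{thm:deadline}
For identical nodes, fix integers $0\le a<t$. Among all sequences of codes and strategies with $\bar\epsilon\to0$ and $P(K\le t)\ge P(\Bin(t,q)\le a)$, the largest limiting rate is exactly
\[
\frac{\E\left[\min\{\Bin(t+1,p),\,t-a\}\right]}{t+1}.
\]
\end{theorem}

The optimum is attained by disjoint local groups with global parities, which is the layout of partial-MDS codes \cite{pmds}. Under this criterion, therefore, neither adaptivity nor overlapping groups nor nonlinearity gives any gain.

Finally, a system may be dimensioned for a loss probability $q^*$ that exceeds the everyday outage probability $q$. Define $\Gamma^*_\rho(\delta)$ as $\Gamma_\rho(\delta)$, but over the codes of rate at least $1-q^*-\delta$ for which $W$ is determined with probability at least $1-\delta$ when nodes are lost independently with probability $q^*$. The cost is still evaluated under $q$.

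\begin{theorem}\label{thm:margin}
For identical nodes and fixed $0<q<q^*<1$ and $\rho>0$,
\[
\Gamma^*_\rho(\delta)^{1/\rho}=(1+o(1))\,\frac{\ln(1/\delta)}{D(q\|q^*)}\qquad\text{as }\delta\downarrow0 .
\]
\end{theorem}

\begin{proof}
Theorems \ref{thm:mean}--\ref{thm:margin} are proved in Appendix D.
\end{proof}

Theorem \ref{thm:margin} extends the logarithmic locality of \cite{MCW} to unreliable helpers and gives its constant.

\section{An Application: Data Regeneration With a Back-up Master}

\subsection{The Price of the Base Station}

With a back-up of finite price, the system can operate at or above capacity, so $\delta$ may be zero or negative.

\begin{theorem}\label{thm:backup}
For identical nodes, fix $q$ and $\rho>0$. There are $\delta_0,B_0>0$ such that, for all $B\ge B_0$,
\begin{align*}
\Gamma_\rho(\delta,B)&=\Theta\left(\min\left\{\delta^{-2\rho},\,B^{\frac{2\rho^2}{1+2\rho}}\right\}\right)&&\text{if }0\le\delta\le\delta_0,\\
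\Gamma_1(\delta,B)&=\frac{|\delta|}q\,B+\Theta\big(B^{2/3}\big)&&\text{if }-\delta_0\le\delta<0 .
\end{align*}
Here $0^{-2\rho}=\infty$, and the implied constants depend only on $q$ and $\rho$.
\end{theorem}

\begin{proof}
See Appendix E.
\end{proof}

As $B$ grows, the optimal mean cost thus stays bounded just below capacity, grows like $B^{2/3}$ at capacity, and grows linearly just above it. The transition takes place in a window of rates of width of order $B^{-1/3}$.

\subsection{Guessing Whole Check Relations}

Suppose now that the newcomer has a fixed list of \emph{repair sets}, that is, sets of other nodes whose symbols always determine its own. It tries them in order and learns only whether the whole set is up. Let $G$ be the index of the first success for a uniformly chosen node, with $G=\infty$ if there is none.

\begin{proposition}
For identical nodes, any code of rate at least $p-\delta$, and all positive integers $g$ and $h$,
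\[
P(G\le g)\le g\,p^h+h(\delta+q\bar\epsilon)/p .
\]
\end{proposition}

\begin{proof}
Among the first $g$ sets, those of size at least $h$ contribute at most $gp^h$. Let $z$ be the probability that some listed set of size less than $h$ is up. Raise the outage probability to $x>q$ by keeping each up node with probability $(1-x)/p$. The symbol is then still determined with probability at least $z((1-x)/p)^{h-1}$. The integral of this bound over $[q,1]$ is $zp/h$, which is at most $\delta+q\bar\epsilon$ by \eqref{eq:area} in Appendix A.
\end{proof}

For small $\delta>0$ and $\bar\epsilon\le\delta$, take $h=\lfloor p/(8\delta)\rfloor$. Then $G>p^{-h}/4$ with probability at least $1/2$. For fixed $q$, guessing whole check relations therefore takes $e^{\Omega(1/\delta)}$ attempts for every such code. Learning which helpers are down, and keeping the symbols already collected, reduces the cost to order $1/\delta^2$.

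\section{Conclusions and Future Work}

We optimized the guessing cost of a single repair over all codes and adaptive strategies, under independent outages. Near capacity, a square-root Kraft inequality describes the achievable costs up to constants. It leads to Rényi's entropy of order $1/(1+2\rho)$ and to the $B^{2/3}$ law for a base station.

Several questions remain. The exact constant in Theorem \ref{thm:mean} is unknown. Our quadratic lower bound charges unsuccessful contacts, and we do not know whether order $1/\delta^2$ helpers are still needed when the outage pattern is known in advance. Correlated outages and costs that depend on both ends of a link are also left open.

\appendices

\section{Proof of Theorem \ref{thm:kraft} and Corollary \ref{cor:tail}}

For $\mathbf x\in[0,1]^n$, let $P_{\mathbf x}$ be the law under which node $j$ is down with probability $x_j$. Let $\alpha_i(\mathbf x)$ be the probability that the up nodes other than $i$ determine $W_i$. It is nonincreasing in $\mathbf x$, and $\alpha_i(\mathbf q)=1-\epsilon_i$. The following is a form of the area theorem \cite{AKtB}.

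\begin{lemma}\label{lem:area}
Along any piecewise linear, coordinatewise nondecreasing path from $\mathbf q$ to $(1,\dots,1)$,
\[
\sum_i\int\alpha_i\,dx_i\le\Delta+\sum_iq_i\epsilon_i .
\]
\end{lemma}

\begin{proof}
Let $U$ be the set of up nodes, and let $F(\mathbf x)=H(W\mid W_U,U)$, with logarithms to base $|\mathcal A|$. This function is affine in each $x_i$, with $F(\mathbf 0)=0$ and $F(\mathbf 1)=k$. By the chain rule,
\[
\frac{\partial F}{\partial x_i}=H\big(W_i\mid W_{U\setminus\{i\}},\,U\setminus\{i\}\big)\le1-\alpha_i(\mathbf x).
\]
Prefix the path with the segment from $\mathbf 0$ to $\mathbf q$. Integration along the whole path gives $\sum_i\int\alpha_i\,dx_i\le n-k$. On the added segment $\alpha_i\ge1-\epsilon_i$, so that segment contributes at least $\sum_iq_i(1-\epsilon_i)$. Subtracting this proves the lemma.
\end{proof}

For identical nodes and $R\ge p-\delta$, put $\bar\alpha(x)=\frac1n\sum_i\alpha_i(x,\dots,x)$. The lemma gives
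\begin{equation}\label{eq:area}
\int_q^1\bar\alpha(x)\,dx\le\delta+q\bar\epsilon .
\end{equation}

To prove the theorem, use the path $x_j(\theta)=\min\{1,\,q_j+\theta\sqrt{c_jV_j}\}$ for $\theta\ge0$. It satisfies
\begin{equation}\label{eq:chi}
\frac{x_j^2}{q_j}+\frac{(1-x_j)^2}{p_j}=1+\frac{(x_j-q_j)^2}{V_j}\le e^{\theta^2c_j}.
\end{equation}
Fix $i\in I$. Halt its strategy when it succeeds, when no node is left, or when the next contact would take the cost above $t_i$. Given $W$ and the private randomness, this is a binary decision tree whose leaves decide the event $\{K_i>t_i\}$.

For a leaf $\lambda$, the ratio $P_{\mathbf x}(\lambda)^2/P_{\mathbf q}(\lambda)$ is a product with one factor, $x_j^2/q_j$ or $(1-x_j)^2/p_j$, for each contacted node $j$. Dividing the two possible factors at each vertex by their sum gives a probability distribution on the leaves. Every path costs at most $t_i$, so \eqref{eq:chi} yields
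\[
\sum_\lambda\frac{P_{\mathbf x}(\lambda)^2}{P_{\mathbf q}(\lambda)}\le e^{\theta^2t_i}.
\]
Averaging over $W$ and the randomness and applying the Cauchy--Schwarz inequality, we get
\[
P_{\mathbf x}(K_i>t_i)^2\le e^{\theta^2t_i}P_{\mathbf q}(K_i>t_i)\le e^{\theta^2t_i-u_i}.
\]
For $\theta^2\le u_i/(2t_i)$ it follows that $\alpha_i(\mathbf x(\theta))\ge1-e^{-1/4}$. Hence
\[
\int\alpha_i\,dx_i\ge(1-e^{-1/4})\min\left\{p_i,\sqrt{\frac{c_iV_iu_i}{2t_i}}\right\}.
\]
Since $(1-e^{-1/4})/\sqrt2>1/7$, Lemma \ref{lem:area} gives \eqref{eq:kraft}.

For the corollary, let $I$ be the set of nodes that violate its conclusion for some $u\ge1$. Each contributes $28\delta$ to the left side of \eqref{eq:kraft}, and the right side is at most $14\delta n$. Thus $|I|\le n/2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:code}}

We need a standard expander estimate, with its dependence on the degree made explicit.

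\begin{lemma}\label{lem:exp}
For every integer $N\ge1$ and real $d\ge1$, there is a family of at most $8N/d$ subsets of $[N]$, called groups, with the following properties. Each group has between $d/2$ and $4d$ elements, and each element lies in at most $8$ groups. Every nonempty $S\subseteq[N]$ with $|S|\le N/(50d^{4/3})$ meets some group in exactly one element.
\end{lemma}

\begin{proof}
If $N<50d^{4/3}$, take the empty family. Otherwise let $\mu=\lfloor N/d\rfloor\ge N/(2d)$. Take the parts of eight independent uniform partitions of $[N]$ into $\mu$ parts whose sizes differ by at most one. The sizes lie between $d/2$ and $2N/\mu\le4d$. Singletons $S$ clearly have the last property.

Let $2\le w=|S|\le N/(50d^{4/3})$. If no part of a partition meets $S$ exactly once, then $S$ is covered by $h=\lfloor w/2\rfloor$ parts. This has probability at most
\[
\binom\mu h\left(\frac{2h}\mu\right)^w\le\left(\frac{2e\mu}w\right)^{w/2}\left(\frac w\mu\right)^w\le\left(\frac{4ewd}N\right)^{w/2}.
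\]
The expected number of sets of size $w$ that fail in all eight partitions is therefore at most
\[
\left(\frac{eN}w\right)^w\left(\frac{4ewd}N\right)^{4w}=\left(\frac{256e^5w^3d^4}{N^3}\right)^w\le3^{-w}.
\]
The sum over $w$ is less than one.
\end{proof}

\begin{lemma}\label{lem:code}
Let $0<\gamma\le V^2$, let $L\ge480V/\gamma^2$ be an integer, and let $n$ identical nodes be split into $N$ blocks of length $L$ or $L-1$. Over any finite field with at least $L$ elements, there are a code with at most $(q+200\gamma)n$ parity checks and strategies with $P(K_i>vL)\le e^{-v}$ for all $i$ and all $v\in[N]$.
\end{lemma}

\begin{proof}
\emph{The code.} Put $s=\lceil\gamma L\rceil$ and $r_j=\lceil qL\rceil+2^js$, and let $J$ be the least integer with $2^Js\ge L$. Fix distinct field elements $\xi_1,\dots,\xi_L$. For a block $b$ with symbols $W_{b,l}$, define the syndromes
\[
\sigma_{b,h}=\sum_l\xi_l^hW_{b,l},\qquad h=0,1,\dots
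\]
By the Vandermonde determinant, the first $r$ syndromes determine any $r$ missing symbols of the block from its other symbols. For $0\le j<J$, call $(\sigma_{b,h})_{r_j\le h<r_{j+1}}$ the \emph{$j$-th summary} of $b$. It has length $2^js$.

Apply Lemma \ref{lem:exp} to the set of blocks with $d_j=2^{9j/8}$, and call the resulting sets $j$-groups. The code is defined by two kinds of constraints:
\begin{itemize}
\item the first $r_0$ syndromes of each block vanish;
\item for each $j<J$, the $j$-th summaries of the blocks in each $j$-group sum to zero.
\end{itemize}
We have $8\sum_{j\ge0}2^{-j/8}<97$, $N(L-1)\le n$ and $s\le2\gamma(L-1)$. The number of checks is thus at most
\[
Nr_0+\sum_j\frac{8N}{d_j}2^js\le qn+100Ns\le(q+200\gamma)n .
\]

\emph{The strategy.} To \emph{read} a block is to contact all its nodes other than $i$. The \emph{level} $\ell(b)$ of a block is the least $j$ such that at most $r_j$ of its symbols are missing, counting $W_i$ as missing. Thus $\ell(b)\le J$. The newcomer first reads its own block. After reading a block $b$, it queues every block not yet queued or read that shares a $j$-group with $b$ for some $j<\ell(b)$. It continues until the queue is empty. Define the weight
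\[
Y(b)=\sum_{j<\ell(b)}50\cdot2^{3j/2}.
\]
Reading $b$ adds at most $\sum_{j<\ell(b)}32d_j\le Y(b)$ blocks to the queue.

\emph{Correctness.} Suppose that the blocks read have total weight at most $N$. We show by induction on $j$ that the first $r_j$ syndromes of all these blocks can be computed. This holds for $j=0$.

Assume it holds for some $j<J$. Then every block read that has level at most $j$ is fully known. Let $S$ be the set of the other blocks read. The bound on the weight gives
\[
|S|\le\frac N{50\cdot2^{3j/2}}=\frac N{50d_j^{4/3}},
\]
and every $j$-group that meets $S$ has been read entirely. If $S$ is nonempty, some $j$-group meets it in exactly one block, and the constraint of that group yields the $j$-th summary of this block. Remove the block from $S$ and repeat. This completes the induction step. For $j=J$ all blocks read are known, and in particular $W_i$ is.

\emph{The tail.} For $j<J$ we have $2^j\gamma\le1$, and so $2^j\gamma\le\sqrt{2^j\gamma}\le2^{j/2}V$. The number of missing symbols in a block is stochastically at most $1+\Bin(L,q)$. By Bernstein's inequality,
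\begin{equation}\label{eq:level}
P(\ell(b)>j)\le\exp\left\{-\frac{4^j\gamma^2L}{2V+\frac23\,2^j\gamma}\right\}\le\exp\left\{-\frac{\gamma^2L}{3V}\,2^{3j/2}\right\}\le e^{-160\cdot2^{3j/2}}.
\end{equation}
If $\ell(b)=j+1$, then $Y(b)\le78\cdot2^{3j/2}$. Hence $\E[e^{2Y(b)}]\le1+\sum_{j\ge0}e^{-4\cdot2^{3j/2}}\le e$.

Let $Y_1,Y_2,\dots$ be the weights in the order of reading, followed by zeros. The outages in an unread block are independent of the past, so
\[
P(Y_1+\dots+Y_v\ge v)\le e^{-2v}e^v=e^{-v}.
\]
If $Y_1+\dots+Y_v<v\le N$, the first $v$ blocks add at most $v-1$ blocks to the queue. At most $v$ blocks are then read in all, their total weight is below $N$, and $K_i\le vL$.
\end{proof}

To prove the theorem, take $\gamma=\delta/200$, $L_0=\lceil480V/\gamma^2\rceil\le2\cdot10^7V/\delta^2$, $N=\lfloor n/L_0\rfloor$ and $L=\lceil n/N\rceil$. Then $L_0\le L\le2L_0$ and $N\ge n/(2L_0)$. With $A=10^8$ and $u$ in the stated range, $v=\lceil u\rceil$ satisfies $v\le N$ and $vL\le4uL_0\le AuV/\delta^2$. Lemma \ref{lem:code} completes the proof. \hfill$\square$

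\section{Proof of Theorem \ref{thm:renyi}}

The definitions give the entropy formula directly. They also give
\begin{equation}\label{eq:share}
P_X(x)\left(\frac{c_xV_x}{\delta_x^2}\right)^\rho=\Phi_\rho\,\frac{\delta_x}{M\delta},\qquad\sum_x\delta_x=M\delta .
\end{equation}

\emph{Upper bound.} Encode class $x$ separately by Theorem \ref{thm:code} with gap $\delta_x$, over a common field. The rate constraint holds by \eqref{eq:share}. Put $\kappa_x=Ac_xV_x/\delta_x^2$. For fixed $B$ and large $m$, every node $i$ of class $x$ has $P(\min\{K_i,B\}>u\kappa_x)\le e^{-u}$ for all $u\ge1$. By \eqref{eq:stop},
\[
\E[C_i^\rho]\le(2\kappa_x)^\rho\left(1+\int_0^\infty u^\rho e^{-u}\,du\right)\le2\big(2(1+\rho)\kappa_x\big)^\rho .
\]
Now average over $X$ and use \eqref{eq:share}.

\emph{Lower bound.} Put $u=1+\rho$ and $t_x=uc_xV_x/(16\delta_x)^2$. It suffices to consider schemes with $\E[C^\rho]$ at most the claimed lower bound. Since $\E[C_i^\rho]\ge\epsilon_iB^\rho$ and $P_X>0$, all such schemes have $\bar\epsilon\le\delta/7$ once $B$ is large. We may also assume $B\ge\max_xt_x$.

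Let $f_x$ be the fraction of the nodes of class $x$ with $P(K_i>t_x)\le e^{-u}$. As $16\delta_x\le4V_x^2\le p_x$, Theorem \ref{thm:kraft} gives $\sum_x16f_x\delta_x\le8M\delta$. Every other node of class $x$ has $\E[C_i^\rho]\ge e^{-u}t_x^\rho$. By \eqref{eq:share},
\[
\E[C^\rho]\ge e^{-u}\left(\frac u{256}\right)^\rho\Phi_\rho\sum_x(1-f_x)\frac{\delta_x}{M\delta}\ge\frac{e^{-u}}2\left(\frac u{256}\right)^\rho\Phi_\rho ,
\]
which is the claim. \hfill$\square$

\section{Proofs of Theorems \ref{thm:mean}, \ref{thm:deadline} and \ref{thm:margin}}

We use two facts.

\emph{Generic checks.} Prescribe a support for each row of a parity-check matrix, and fill the supports with indeterminates. A minor is a nonzero polynomial exactly when its columns can be matched to its rows within the supports \cite{edmonds}. Over a large enough finite field, choose a point where the product of all nonzero minors does not vanish. In the resulting \emph{generic} matrix, a set of columns is independent on a set of rows whenever it can be matched into those rows.

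\emph{Answer sequences.} Under a common outage probability $x$, the first $t$ up/down answers of any strategy, padded with dummy answers if needed, are independent and equal ``down'' with probability $x$. Average over the node, the stored word and the private randomness. We obtain a function $\varphi:\{0,1\}^t\to[0,1]$, not depending on $x$, such that
\begin{equation}\label{eq:test}
P_x(K\le t)=\E_x[\varphi]\le\bar\alpha(x).
\end{equation}

\subsection*{Proof of Theorem \ref{thm:mean}}

\emph{Upper bound.} Take $2^J$ blocks of length $L$, and put $s=\lceil\sqrt{VL}\rceil$. Give each block $\lceil qL\rceil+2s+1$ generic checks. For $1\le j\le J$, give each dyadic interval of $2^j$ blocks $s$ further checks. There are at most $qL+3s+2$ checks per block, so some $L=(9+o(1))V/\delta^2$ meets the rate constraint. The newcomer reads the dyadic intervals containing it in increasing order, until it succeeds.

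Define $Z_0=(\Bin(L,q)-\lceil qL\rceil-2s)^+$ and $Z_j=(Z_{j-1}+Z'_{j-1}-s)^+$, where $Z'_{j-1}$ is an independent copy of $Z_{j-1}$. Match the missing symbols to checks, starting with the smallest intervals. Then $Z_j$ bounds the number left unmatched in an interval of $2^j$ blocks. The repair therefore succeeds within that interval when $Z_j=0$.

Let $\eta_j=\E[e^{2Z_j/s}]-1$, and let $\mathcal N$ be standard normal. By the central limit theorem, with uniform integrability from Hoeffding's inequality,
\[
P(Z_0>0)\to P(\mathcal N>2)<0.023,\qquad\eta_0\to\tfrac12e^{-2}-P(\mathcal N>2)<0.05
\]
as $L\to\infty$. For $y\ge0$ we have $e^{(y-2)^+}-1\le e^{-2}(e^y-1)$. For large $L$, induction and Markov's inequality now give
\[
\eta_j\le e^{-2}(2\eta_{j-1}+\eta_{j-1}^2)\le0.28\,\eta_{j-1},\qquad
P(Z_j>0)\le\frac{2\eta_{j-1}+\eta_{j-1}^2}{e^2-1}\le0.017\cdot0.28^{j-1}.
\]
The mean number of contacts is at most $L(1+\sum_{j\ge0}2^jP(Z_j>0))\le1.11L$. The mean back-up payment is at most $B\,P(Z_J>0)$, which vanishes as $J\to\infty$. Since $9\cdot1.11<10$, the upper bound follows.

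\emph{Lower bound.} Let a scheme make $\tau$ contacts on average and use the back-up with probability $\beta\ge\bar\epsilon$. Record the node, the stored word, the randomness and all answers. By the chain rule, the relative entropy between the laws of this record under $q$ and under $x$ is $\tau D(q\|x)$. The back-up is avoided with probability $1-\beta$ under $q$, and with probability at most $\bar\alpha(x)$ under $x$. Data processing gives
\[
\tau D(q\|x)\ge(1-\beta)\ln\frac1{\bar\alpha(x)}-h(\beta),
\]
where $h$ is the binary entropy in nats. Take nearly optimal schemes and let $B\to\infty$. Then $\beta\to0$ and $\tau\le\Gamma_1(\delta)+o(1)$, so \eqref{eq:area} yields
\[
\delta\ge\int_q^1e^{-\Gamma_1(\delta)D(q\|x)}\,dx .
\]
Hence $\Gamma_1(\delta)\to\infty$ as $\delta\downarrow0$. Since $D(q\|x)\sim(x-q)^2/(2V)$ as $x\to q$, Laplace's method shows that the integral is $(1+o(1))\sqrt{\pi V/(2\Gamma_1(\delta))}$. \hfill$\square$

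\subsection*{Proof of Theorem \ref{thm:deadline}}

For $x>q$, the likelihood ratio of $P_x$ to $P_q$ increases with the number of ``down'' answers. By \eqref{eq:test} and the Neyman--Pearson lemma, $\bar\alpha(x)\ge P(\Bin(t,x)\le a)$. The function $\E[(a+1-\Bin(t+1,x))^+]$ vanishes at $x=1$ and has derivative $-(t+1)P(\Bin(t,x)\le a)$. So \eqref{eq:area} gives
\[
R\le p-\frac{\E[(a+1-\Bin(t+1,q))^+]}{t+1}+q\bar\epsilon=\frac{\E[\min\{\Bin(t+1,p),t-a\}]}{t+1}+q\bar\epsilon .
\]

Conversely, take $N$ blocks of length $t+1$, each with $a+1$ generic checks. Add $\lceil N\E[(\Bin(t+1,q)-a-1)^+]+N^{2/3}\rceil$ generic checks of full support. A node is repaired from its own block whenever at most $a$ of the other $t$ nodes are down. By Chebyshev's inequality, all down nodes can be matched to checks with probability tending to one as $N\to\infty$. Hence $\bar\epsilon\to0$, and the rate tends to the stated value. \hfill$\square$

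\subsection*{Proof of Theorem \ref{thm:margin}}

\emph{Lower bound.} Durability implies $q^*(1-\bar\alpha(q^*))\le\delta$. Applying \eqref{eq:area} with $q^*$ in place of $q$ gives $\int_{q^*}^1\bar\alpha\le2\delta$. Fix $0<\eta<1$, and let $t=\lfloor(1-\eta)\ln(1/\delta)/D(q\|q^*)\rfloor$. For small $\delta$, some $x\in[q^*,q^*+1/t]$ has $\bar\alpha(x)\le2t\delta$.

Consider the answer sequences whose number of ``down'' answers is within $t^{2/3}$ of $qt$. They have probability $1-o(1)$ under $q$, and on them $P_q/P_x\le\exp\{tD(q\|q^*)+O(t^{2/3})\}$. By \eqref{eq:test},
\[
P_q(K\le t)\le o(1)+2t\,\delta^{\eta}e^{O(t^{2/3})}=o(1),
\]
uniformly over codes and strategies. Thus $\Gamma^*_\rho(\delta)\ge(1-o(1))t^\rho$. Now let $\eta\downarrow0$.

\emph{Upper bound.} Fix $0<\gamma\le V^2$ with $x_0=q+200\gamma<q^*$. Put $L=\lceil\ln(4/\delta)/D(x_0\|q^*)\rceil$ and $n=NL$. For small $\delta$, take the checks of Lemma \ref{lem:code}, each supported on its whole block or group. Add checks of full support until there are $\lfloor(q^*+\delta)n\rfloor$ in all, and make the coefficients generic.

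Whenever the decoding in Lemma \ref{lem:code} succeeds, the missing columns of the blocks read are independent on the checks supported in those blocks. This remains true for generic coefficients, so the tail bound still holds. Also, \eqref{eq:level} gives $P(K>L)\le\pi_L=e^{-\gamma^2L/(3V)}$. For $B\ge L$ and $N\ge B/L$, \eqref{eq:stop} yields
\[
\E[C^\rho]\le L^\rho\Big(1+\sum_{v\ge1}(2v+2)^\rho\min\{\pi_L,e^{-v}\}\Big)=(1+o(1))L^\rho .
\]

It remains to check durability. Assign the checks of each block to that block, and distribute the checks of each group as evenly as possible among its blocks. Since $J$ is bounded for fixed $\gamma$, a block receives at most
\[
r_0+\sum_{j<J}8\left(\frac{2^{j+1}s}{d_j}+1\right)\le qL+194s+O(1)\le x_0L
\]
checks when $L$ is large. A block with at least $x_0L$ lost nodes can match all these checks to its own lost nodes. Under $q^*$, a block has fewer lost nodes with probability at most $e^{-LD(x_0\|q^*)}\le\delta/4$.

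With probability tending to one as $N\to\infty$, at most $\delta n/2$ of the assigned checks are therefore unmatched, and at most $(q^*+\delta/4)n$ nodes are lost. The checks of full support can then be matched to all remaining lost nodes, so $W$ is determined. Letting $\gamma\downarrow0$ completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:backup}}

Put $y=\max\{\delta,B^{-\rho/(1+2\rho)}\}$, where $\rho=1$ if $\delta<0$. Choose $\delta_0$ and $B_0$ so that $|\delta|$ and $y$ are at most $\min\{V^2,p/28,q/10\}$.

\emph{Upper bounds.} Leave a fraction $f=(y-\delta)/q$ of the nodes uncoded, and send their repairs directly to the back-up. Encode the others by Theorem \ref{thm:code} with gap $y$. The rate is at least $f+(1-f)(p-y)\ge p-\delta$, and rounding $fn$ up has no effect as $n\to\infty$. As in Appendix C,
\[
\Gamma_\rho(\delta,B)\le fB^\rho+O(y^{-2\rho}).
\]
Either $f=0$, or $y=B^{-\rho/(1+2\rho)}$ and $fB^\rho=(y^{-2\rho}-\delta B^\rho)/q$. This gives both upper bounds.

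\emph{Lower bound for $\delta\ge0$.} If $\bar\epsilon>y$, then $\E[C^\rho]\ge yB^\rho\ge y^{-2\rho}$. Otherwise apply Corollary \ref{cor:tail} with gap $y$ and $u=1$. Since $t=V/(784y^2)\le B$, it gives $\E[C^\rho]\ge t^\rho/(2e)$.

\emph{Lower bound for $\delta<0$.} Here $y=B^{-1/3}$. Write $\E[C]=\tau+\beta B$, where $\tau$ is the mean number of contacts and $\beta\ge\bar\epsilon$ is the probability of using the back-up. By \eqref{eq:area}, $\beta\ge|\delta|/q$. Put $t=V/y^2=VB^{2/3}$.

If $\tau\ge t/20$, the claim follows. It also follows if $\beta\ge1/9$, because $|\delta|/q\le1/10$. In the remaining case,
\[
P(K>t)\le\beta+\tau/t<1/(2e),
\]
so at least half of the nodes have $P(K_i>t)\le1/e$. Theorem \ref{thm:kraft} gives $y/2\le7(\delta+q\beta)$, that is,
\[
\beta B\ge\frac{|\delta|}qB+\frac{B^{2/3}}{14q}.
\]
This completes the proof. \hfill$\square$

\end{document}
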